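# The Number of AR(2) Sources Needed to Represent a Stationary Signal, with Application to Oscillatory State-Space Models

Claude

*Autonomous unpublished manuscript*

*Abstract:* We determine how many independent AR(2) sources are needed to reproduce a stationary signal. For ARMA processes of order $n$ whose spectral density varies by at most a factor $\kappa\ge2$, the number needed in the worst case for a small error $\epsilon$ has exact order $\kappa n\log^3(1/\epsilon)$, with absolute constants. The same law holds for mean square approximation of the process itself. With $\log^3T$ in place of $\log^3(1/\epsilon)$, it gives the number of sources needed to be indistinguishable from the ARMA model on $T$ Gaussian observations. For an individual spectrum, a convex program determines the number up to constants and a baseline term. We extend the order $n\log^3(1/\epsilon)$ to time-reversible multichannel signals, and show that a penalized likelihood fit with free peak locations competes with ARMA models of every order.

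## 1. Introduction

The aim of this paper is to measure what is lost when a stationary signal is modeled as a sum of independent oscillators. In the evolutionary state-space model (E-SSM) of Gao et al. (2016), electrodes record mixtures of latent AR(2) sources, each with its own frequency and bandwidth. A general ARMA model has no such interpretation, but it is parsimonious. We ask whether the interpretable model can be parsimonious too.

A small example shows the difficulty. Pass white noise through a filter that cuts a narrow notch in its spectrum, as is done to suppress line noise. The output is ARMA$(2,2)$. Every AR(2) source adds power at every frequency. A sum of sources can therefore produce the notch only by building up the spectrum on both sides while keeping the accumulated tails out of the gap.

In the literature, the question goes back to Granger and Morris (1976), who asked when an ARMA process is a sum of simpler independent ones. Partial fractions split an ARMA spectrum according to its autoregressive roots, but the terms can be negative (Soto-Vásquez et al., 2026), so they need not be spectra. Gao et al. (2016) justify their model by a density theorem, and state an error bound of order $1/J$ for $J$ sources and a Lipschitz spectrum. They leave open how to let the data choose the peaks, and whether the process, and not only its spectrum, can be approximated. Granados-Garcia et al. (2022) estimate the peaks with a Bayesian mixture in order to obtain a more parsimonious fit. None of this work bounds the number of sources in terms of the order of a competing ARMA model.

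Our contributions are the following. (1) We prove matching upper and lower bounds for that number, jointly in the order, the dynamic range and the accuracy. (2) We prove the same law for the process itself and for the distribution of a finite sample. (3) We identify the feature of an individual spectrum that makes it expensive. (4) We treat multiple channels with a mixing matrix that is fixed across epochs. (5) We give an estimator with data-driven peaks whose risk adapts to the best ARMA approximation.

## 2. The AR(2) Source Model

### 2.1 Model for a single channel

Consider

$$Y_t=\sum_{j=1}^JS_t^{(j)}+e_t,\qquad S_t^{(j)}=\frac{2\cos\psi_j}{\rho_j}S_{t-1}^{(j)}-\frac1{\rho_j^{2}}S_{t-2}^{(j)}+w_t^{(j)},\tag{2.1}$$

where $\rho_j>1$, $0<\psi_j<\pi$, and $e,w^{(1)},\dots,w^{(J)}$ are mutually uncorrelated white noises. In the Gaussian case the sources are independent.

We write spectra as functions of $x=\cos\omega\in[-1,1]$, normalized so that white noise of variance $\tau^2$ has spectrum $\tau^2$. With $a=\rho e^{i\psi}$ and $\zeta=(a+1/a)/2$,

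$$\big|1-2\rho^{-1}\cos\psi\;e^{i\omega}+\rho^{-2}e^{2i\omega}\big|^2=4\rho^{-2}|x-\zeta|^2 .$$

The map $(\rho,\psi)\mapsto\zeta$ is a bijection onto the upper half-plane $\mathbb H$. The spectra of (2.1) therefore form the class $\mathcal M_J$ of functions

$$g(x)=\tau^2+\sum_{j=1}^J\frac{c_j}{|x-\zeta_j|^2},\qquad \tau^2,c_j\ge0,\quad \zeta_j\in\mathbb H.\tag{2.2}$$

We call $\zeta_j$ the pole and $c_j$ the weight of source $j$. Norms are taken in frequency: $\|h\|_s^s=\pi^{-1}\int_0^\pi|h(\cos\omega)|^sd\omega$. In particular, $\int_{-1}^1|h|\,dx\le\pi\|h\|_1$.

Let $\mathcal R_n$ be the class of ARMA$(n,n)$ spectra. These are the ratios $P/Q$ of polynomials of degree at most $n$ with $P\ge0$ and $Q>0$ on $[-1,1]$. Note that $\mathcal M_J\subset\mathcal R_{2J}$. Put

$$\mathcal A(n,\kappa)=\{f\in\mathcal R_n:\ 1\le f\le\kappa\}.$$

The lower bound $1$ is a normalization of the noise floor.

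### 2.2 Model for multiple channels

With $p$ channels and $q$ sources, one epoch of the E-SSM is $\mathbf Y_t=M\mathbf S_t+\mathbf e_t$. If $m_1,\dots,m_q$ are the columns of the real mixing matrix $M$, the spectral matrix is

$$G(x)=\tau^2I_p+\sum_{j=1}^q\frac{c_j\,m_jm_j'}{|x-\zeta_j|^2}.\tag{2.3}$$

We allow $q>p$, and we let the weights and poles change between epochs.

The matrix $G$ is real, so only real spectral matrices can be approximated. These belong to processes with symmetric autocovariance matrices, which in the Gaussian case are the time-reversible processes. For a compact set $\mathcal K$ of real positive definite matrices, let $\mathcal A(n,\mathcal K)$ consist of the spectral matrices $F=P/Q$ with values in $\mathcal K$. Here $P$ is a matrix polynomial, $Q$ is a scalar polynomial positive on $[-1,1]$, and both have degree at most $n$.

## 3. Inference with Unknown Peaks

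Let $P_g$ and $p_g$ be the law and density of $T\ge2$ consecutive observations $\mathbf y$ of a zero-mean Gaussian process with spectrum $g$. Fix a large absolute integer $b$. Let $\mathcal G_J$ contain the spectra (2.2) with $\tau^2>0$ whose $3J+1$ real parameters are integer multiples of $T^{-b}$, of modulus at most $T^b$. Define $\hat g$ as a minimizer of

$$-\log p_g(\mathbf y)+2\,\mathrm{pen}(J),\qquad \mathrm{pen}(J)=(3J+1)(2b+3)\log T,$$

over $J\ge0$ and $g\in\mathcal G_J$. The minimum is attained because the first term is bounded below.

We measure the loss by $D_T(f,g)=-2\log\int\sqrt{p_fp_g}$. If $\Sigma_f,\Sigma_g$ are the covariance matrices and $\lambda_i$ the eigenvalues of $\Sigma_f^{-1}\Sigma_g$, then

$$D_T(f,g)=\sum_{i=1}^T\log\frac{1+\lambda_i}{2\sqrt{\lambda_i}}.\tag{3.1}$$

Thus $D_T/T$ is a finite-sample version of the squared relative error of the spectrum.

## 4. Theory

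Throughout, $n\ge2$ and $\kappa\ge2$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\asymp$ means equality up to such constants. Proofs are in the Supplementary File. We begin with the main result.

**Theorem 1.**

(a) *Let $f$ be any spectral density with $1\le f\le\kappa$, let $r\in\mathcal R_n$, and let $0<\epsilon\le1/2$. There is $g\in\mathcal M_J$ with*

$$J\le C\kappa n\log^3(\kappa/\epsilon),\qquad \|g-f\|_2\le\|r-f\|_2+\epsilon .$$

(b) *If $\epsilon\le\kappa^{-C}$, there is $f\in\mathcal A(n,\kappa)$ such that every $g\in\mathcal M_J$ with $\|g-f\|_1\le\epsilon$ has*

$$J\ge c\kappa n\log^3(1/\epsilon).$$

Hence the number of sources needed for $\mathcal A(n,\kappa)$ has exact order $\kappa n\log^3(1/\epsilon)$, in both $L^1$ and $L^2$. Part (a) holds however close the roots of $r$ are to the unit circle, and it does not assume that $f$ is ARMA.

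The extremal spectrum in (b) is a comb of notches. Each notch spans about $L=\log(1/\epsilon)$ frequency scales. The sources at every scale leak power into the bottom of the notch, which forces their relative bandwidths down to about $1/(\kappa L)$. Sources of relative bandwidth $\theta$ must number about $L/\theta$ per scale to hide their own ripple. The total is $\kappa L^3$ per notch.

Next we pass from the spectrum to the process. Let $J_{\rm path}(\epsilon)$ be the least $J$ with the following property. For every zero-mean weakly stationary $Y$ with spectrum in $\mathcal A(n,\kappa)$, an extension of the probability space carries a process $Z$ of the form (2.1), jointly weakly stationary with $Y$, such that $E(Y_t-Z_t)^2\le\epsilon^2$. Let $J_{\rm test}(T)$ be the least $J$ such that for each $f\in\mathcal A(n,\kappa)$, some $g\in\mathcal M_J$ has $P_g$ within total variation distance $1/2$ of $P_f$.

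**Theorem 2.** *For $\epsilon\le\kappa^{-C}$ and $T\ge(\kappa n)^C$,*

$$J_{\rm path}(\epsilon)\asymp\kappa n\log^3(1/\epsilon),\qquad J_{\rm test}(T)\asymp\kappa n\log^3T .$$

*In the upper bounds, the sources are independent and Gaussian when $Y$ is Gaussian, and the total variation distance is at most $T^{-1/2}$.*

The factor $\kappa$ reflects the worst case, so we now consider one spectrum at a time. Let $f$ be positive and analytic on $[-1,1]$, and write $D(t,\eta)$ for an open disc in $\mathbb C$. The *local scale* $\delta(t)$ is the largest $\eta\le1$ such that $\log f$ extends holomorphically to $D(t,\eta)$ with any two values differing by at most $1/10$. By inclusion of discs, $\delta$ is $1$-Lipschitz.

Call a function $u>0$ *admissible* if

$$\int_{-1}^1\frac{u(x)\,dx}{(x-t)^2+\delta(t)^2}\le f(t)\qquad\text{for all }t\in[-1,1].\tag{4.1}$$

Define

$$\Lambda(f)=\inf_{u\text{ admissible}}\int_{-1}^1\frac fu\,dx,\qquad K=\int_{-1}^1\frac{dx}{\delta},\qquad \ell=\log\frac2{\min\delta}.$$

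The program defining $\Lambda$ is convex. In it, $u/f$ plays the role of the local bandwidth of the sources, and (4.1) limits their leakage. Let $N_s(f,\epsilon)$ be the least $J$ such that $\|g/f-1\|_s\le\epsilon$ for some $g\in\mathcal M_J$.

**Theorem 3.** *For $\epsilon\le c(\min\delta)^2$,*

$$\{c\Lambda(f)-CK\ell\}\log(1/\epsilon)\le N_1(f,\epsilon)\le N_\infty(f,\epsilon)\le C\Lambda(f)\log(1/\epsilon).$$

*Moreover, $c\Gamma\le\Lambda(f)\le\Gamma K^2$, where*

$$\Gamma=\sup_{x,t\in[-1,1]}\frac{f(x)\delta(x)^2}{f(t)\{(x-t)^2+\delta(t)^2\}}.$$

*If $f\in\mathcal R_n$ has no zero or pole within distance $w\le1/2$ of $[-1,1]$, then $K\le Cn\log(1/w)$ and $\ell\le C\log(n/w)$.*

Thus $\Lambda(f)\log(1/\epsilon)$ is the exact order for every spectrum whose $\Lambda$ exceeds a constant multiple of the baseline $K\ell$. Some subtracted term is unavoidable, since a single AR(2) spectrum has $N_\infty=1$ for all $\epsilon$. The quantity $\Gamma$ measures how much faster than an AR(2) tail the spectrum can fall. It is this steepness, rather than the height of the peaks, that makes a spectrum expensive.

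The multichannel result follows from the single-channel one.

**Theorem 4.** *For $0<\epsilon\le1/2$ there is a $p\times q$ matrix $M$, with $q\le C_{\mathcal K}\,n\log^3(1/\epsilon)$, such that every $F\in\mathcal A(n,\mathcal K)$ is within $\epsilon$, entrywise in $L^2$, of a matrix (2.3) with mixing matrix $M$. If $\mathcal K$ lies in the interior of the convex cone generated by $\{vv':v\in(0,\infty)^p\}$, the entries of $M$ can be taken positive. If $\mathcal K\supset\{sI_p:1\le s\le2\}$, the order $n\log^3(1/\epsilon)$ cannot be improved as $\epsilon\to0$.*

One mixing matrix therefore serves for all epochs, as the E-SSM requires. Finally, we bound the risk of the estimator of Section 3.

**Theorem 5.** *Let the data be Gaussian with spectrum $f$, where $1\le f\le\kappa\le T$. Then*

$$\frac1TE\,D_T(f,\hat g)\le C\min_{2\le n\le T}\Big\{\inf_{r\in\mathcal R_n}\|f-r\|_2^2+\frac{\kappa n\log^4T}{T}\Big\}.$$

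For an ARMA process the rate is parametric up to logarithms. For an $s$-Hölder spectrum, Jackson's theorem gives the rate $(\log^4T/T)^{2s/(2s+1)}$, which has the classical nonparametric exponent. The estimator uses none of $n$, $s$ and $\kappa$.

## 5. A Comparison to Existing Results

The closest result is the AR(2) decomposition theorem of Gao et al. (2016). Its rate corresponds to order $1/\epsilon$ sources, with a constant depending on the spectrum. Theorem 1 gives a polylogarithmic number, uniformly over $\mathcal A(n,\kappa)$.

Free peak locations are essential for this gain. If $J$ phases are prescribed, some interval of length $c/J$ in $[\pi/3,2\pi/3]$ is at distance $c/J$ from all of them. Differentiating each AR(2) spectrum gives $|g'|\le CJg$ there, whatever the moduli and weights. Such a $g$ is nearly constant across the peak of $1+\eta^2/\{\eta^2+(x-x_0)^2\}\in\mathcal A(2,2)$, when the peak is centered in that interval and $\eta$ is a small multiple of $1/J$. The $L^1$ error is then at least $c/J$. Prescribed peaks thus need $c/\epsilon$ sources where free peaks need $C\log^3(1/\epsilon)$.

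Related sums occur in other fields. Hayman and Lyons (1990) characterize the families of Poisson kernels whose positive sums represent every positive continuous function. Ivanov and Petrushev (2018) obtain $n$-term rates for shifts of the Newtonian kernel with signed weights. For quantum baths, which have no noise floor, Trivedi et al. (2021) give polynomial bounds for independent Lorentzian modes, and Huang et al. (2025) reach polylogarithmic counts by coupling the modes. Xiang et al. (2026) show that independent modes are optimal for the special target $1/|\omega|$. Unconstrained rational approximation of isolated singularities costs order $\log^2(1/\epsilon)$ (Newman, 1964; see Darrow, 2026, for sharp constants). We know of no earlier appearance of the cubic law or of the functional $\Lambda$.

Several of our tools are borrowed. Gluing harmonic functions by a minimum is the basic device of balayage. Moment matching for mixtures follows Ghosal and van der Vaart (2001). Removing poles with a Blaschke product is classical in rational approximation (Gonchar, 1967), and Darrow (2026) also counts terms scale by scale. The proof of Theorem 2 uses Matheron's conditional simulation formula, and that of Theorem 4 uses a rank-one decomposition in the manner of Nash (1954). The risk inequality behind Theorem 5 is due to Barron and Cover (1991).

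## 6. Concluding Remarks

For signals of bounded dynamic range, independent AR(2) sources are as parsimonious as ARMA models up to a factor of exact order $\log^3(1/\epsilon)$. The lower bound also calls for care in interpretation. White noise passed through a comb of notches contains no resonance, yet an adequate fit to $T$ observations can require order $\kappa n\log^3T$ sources. The number of fitted sources should not be read as the number of rhythms.

Our constants are not optimized, and the bounds concern the asymptotic regime. We have not determined the dependence of $C_{\mathcal K}$ on the number of channels. Theorem 5 concerns a global minimizer, and we do not provide an efficient algorithm for computing it.

## Supplementary File

### S1. Constructing the sources

Write $y=\operatorname{Im}z$. We use two classical results.

*Riesz decomposition* (Armitage and Gardiner, 2001, Chapters 1 and 4). A superharmonic function $V$ on $\mathbb H$ with $0\le V\le\text{const}\cdot y$ has the form

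$$V(z)=\tau^2y+\int\frac12\log\Big(1+\frac{4y\operatorname{Im}\zeta}{|z-\zeta|^2}\Big)d\mu_0(\zeta),\tag{S1}$$

where $\mu_0\ge0$ vanishes on every open set on which $V$ is harmonic.

*Richter's theorem* (Richter, 1957). If $k$ real functions are integrable for a positive measure on a set, some positive measure with at most $k$ atoms in that set gives them the same integrals.

**Lemma 1.** *Let $f$ be positive and analytic on $[-1,1]$. Let $u$ be admissible with $d_0=\inf(u/f)/540>0$, and let $0<\epsilon\le1/2$. There is $g\in\mathcal M_J$ with $\|g/f-1\|_\infty\le\epsilon$ and $J\le C\log(1/\epsilon)\int f/u$. Its poles have modulus at most $2$ and distance at least $d_0$ from $[-1,1]$.*

*Proof.* **Step 1: gluing.** The continuations of $f$ to the discs $D(t,\delta(t))$ agree on overlaps, and $|f(z)/f(t)-1|\le0.11$ on $D(t,\delta(t))$. On the upper halves of these discs put

$$U(z)=\int_0^y\operatorname{Re}f(\operatorname{Re}z+is)\,ds.$$

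This is locally the imaginary part of a primitive of $f$, so it is harmonic. It satisfies $0.8f(t)y\le U\le1.2f(t)y$. Also put

$$H(z)=\frac y{100}\int_{-1}^1\frac{u(x)\,dx}{|z-x|^2},\qquad \Omega=\bigcup_{t\in[-1,1]}D(t,\delta(t)/2).$$

The function $H$ is positive and harmonic on $\mathbb H$.

Let $z\in\partial\Omega\cap\mathbb H$. Then $|z-t|=\delta(t)/2$ for some $t$, and $|z-x|\ge\delta(x)/2$ for all $x\in[-1,1]$. Hence

$$\delta(t)\le\delta(x)+|x-t|\le3|z-x|+\delta(t)/2.$$

It follows that $\delta(t)\le6|z-x|$ and $|x-t|\le4|z-x|$. By (4.1), $H(z)\le0.52f(t)y<U(z)$.

Define $V=\min(U,H)$ on $\Omega\cap\mathbb H$ and $V=H$ on the rest of $\mathbb H$. Near $\partial\Omega\cap\mathbb H$ we have $V=H$, so $V$ is superharmonic. It is bounded by a multiple of $y$, because $U$ is so bounded inside $\Omega$ and $H$ outside. Thus (S1) holds, with $\mu_0$ carried by

$$\mathcal S=\{\zeta\in\Omega\cap\mathbb H:\ H(\zeta)\le U(\zeta)\}.$$

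**Step 2: the size of $\mathcal S$.** Let $\zeta\in\mathcal S$, with $\zeta\in D(t_1,\delta(t_1)/2)$. Let $t$ be the nearest point of $[-1,1]$, and put $d=|\zeta-t|$ and $I_\zeta=[t-d,t+d]\cap[-1,1]$. Both $d$ and $|t-t_1|$ are less than $\delta(t_1)/2$. So $|I_\zeta|\ge d$ and $f\ge0.9f(t_1)$ on $I_\zeta$. Since $|\zeta-x|\le2d$ on $I_\zeta$, the inequality $H(\zeta)\le1.2f(t_1)\operatorname{Im}\zeta$ gives

$$\int_{I_\zeta}\frac uf\,dx\le540d^2.$$

Consequently $d\ge d_0$, and $u/f\le1080d$ on a subset of $I_\zeta$ of measure at least $d/2$.

For each $k$, choose a maximal $2^{-k-2}$-separated set among the points of $\mathcal S$ with $2^{-k-1}<d\le2^{-k}$. The corresponding intervals $I_\zeta$ have bounded overlap. The set therefore has at most $C2^k|\{u/f\le1080\cdot2^{-k}\}|$ points. Summing over $k$ shows that $\mathcal S$ is covered by at most $C\int f/u$ discs, each of radius at most half the distance from its center to $[-1,1]$.

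**Step 3: a continuous mixture.** Since $d\ge d_0$ on $\mathcal S$, we have $V=U$ near $[-1,1]$. Put $z=x+iy$ in (S1), divide by $y$, and let $y\downarrow0$. The integrand tends to $2\operatorname{Im}\zeta/|x-\zeta|^2$, and is at most four times this limit when $y\le d_0/2$. Fatou's lemma shows that the limit is integrable. Dominated convergence then gives

$$f(x)=\tau^2+\int_{\mathcal S}\frac{d\mu(\zeta)}{|x-\zeta|^2},\qquad x\in[-1,1],$$

where $d\mu=2\operatorname{Im}\zeta\,d\mu_0$. The measure $\mu$ is finite because $\mathcal S$ is bounded.

**Step 4: discretization.** Partition $\mathcal S$ into Borel pieces, one in each covering disc. For a piece whose disc has center $a$, put

$$k_\zeta(x)=\Big|\sum_{i=0}^{m-1}\frac{(\zeta-a)^i}{(x-a)^{i+1}}\Big|^2=\frac1{|x-\zeta|^2}\Big|1-\Big(\frac{\zeta-a}{x-a}\Big)^m\Big|^2.$$

The last factor lies between $(1-2^{-m})^2$ and $(1+2^{-m})^2$. Moreover, $|x-a|^{2m}k_\zeta(x)$ is a real polynomial in $x$ of degree at most $2m-2$.

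Apply Richter's theorem to its coefficients. This replaces $\mu$ on the piece by at most $2m-1$ atoms without changing $\int k_\zeta(x)\,d\mu(\zeta)$. The contribution of the piece to $f$ changes by a relative amount at most $16\cdot2^{-m}$. Take $m=\lceil\log_2(16/\epsilon)\rceil$. ∎

### S2. An accurate fit needs a large total weight

**Lemma 2.** *Let $I$ be an interval of length $2\eta$, and let $\beta>0$. Suppose $\phi$ is holomorphic near the closed disc with diameter $I$, with $|\phi|\le5\beta$ on the disc and $\phi\ge\beta$ on $I$. Let $g(x)=\sum_{j=1}^Nc_j|x-\zeta_j|^{-2}$, with $c_j\ge0$ and $\zeta_j\in\mathbb H$. If $\int_I|g-\phi|\le\beta\eta e^{-L}$ and $L\ge C$, then*

$$\sum_jc_j\ge c\,\beta\eta^2\min(1,L/N).$$

*Proof.* Rescale so that $I=[-1,1]$ and $\beta=1$. We may assume $S=\sum c_j\le1$. Define

$$g(z)=\sum_j\frac{c_j}{(z-\zeta_j)(z-\bar\zeta_j)},\qquad B(z)=\prod_j\frac{z-\zeta_j}{z-\bar\zeta_j},\qquad h=B(g-\phi).$$

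Then $h$ is holomorphic near the closed upper half-disc. It satisfies $|h|=|g-\phi|$ on $I$, and $|h|\le5+y^{-2}$ in the half-disc.

Let $y_0=\min(1,L/N)/500$, and consider the rectangle $\Pi=[-1/4,1/4]\times[y_0,2y_0]$. We bound three averages over $\Pi$.

First, $|z-\bar\zeta|\ge\max(|z-\zeta|,y_0)$ on $\Pi$. Splitting at $|z-\zeta|=y_0$ gives $\iint_\Pi|z-\zeta|^{-1}|z-\bar\zeta|^{-1}\le2\pi+4$. So the average of $|g|$ is at most $22S/y_0$.

Second, the integral of $\log|(z-\bar\zeta)/(z-\zeta)|$ along a horizontal line at height $y$ equals $2\pi\min(y,\operatorname{Im}\zeta)$. So the average of $\log(1/|B|)\ge0$ is at most $8\pi Ny_0\le L/16$.

Third, let $v$ be the Poisson integral in $\mathbb H$ of $|g-\phi|1_I$. Its average is at most $2e^{-L}$.

By Markov's inequality, some $z\in\Pi$ satisfies

$$|g(z)|\le88S/y_0,\qquad \log(1/|B(z)|)\le L/4,\qquad v(z)\le8e^{-L}.$$

Consider harmonic measure of the half-disc at $z$. It gives $I$ mass at least $1/2$. On $I$ it is dominated by the Poisson kernel of $\mathbb H$, and on the arc it has bounded density, by comparison with the full disc. Subharmonicity of $\log|h|$ and Jensen's inequality give

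$$\log|h(z)|\le\tfrac12\log(16e^{-L})+C.$$

Hence $|g(z)-\phi(z)|\le Ce^{-L/4}\le1/4$. By Cauchy's estimate, $|\phi(z)|\ge1-10y\ge3/4$. Therefore $1/2\le|g(z)|\le88S/y_0$. ∎

### S3. Proof of Theorem 1

**Part (a).** Let $f_0=\min\{\max(r,1),\kappa\}$, so that $|f_0-f|\le|r-f|$. It suffices to approximate $f_0$ within $\epsilon$. We may assume that $r$ is not constant.

Put $\lambda=\log\kappa$ and $L=\log(\kappa/\epsilon)$. Let $v=\log f_0$ on $[-1,1]$ and $v=0$ elsewhere. Each value in $(0,\lambda)$ is taken at most $n$ times, so the total variation of $v$ on $\mathbb R$ is at most $2n\lambda$. Call $\pm1$ and the solutions of $r\in\{1,\kappa\}$ breakpoints. There are at most $2n+2$ of them.

**Step 1: $v$ is analytic on a large scale at most points.** For $x\in[-1,1]$, let $\delta_0(x)$ be the largest $\eta\le1/n$ such that $v$ extends from $(x-\eta,x+\eta)$ holomorphically to $D(x,\eta)$ with modulus at most $3\lambda$. Put $\delta_0(x)=0$ if there is no such $\eta$. This function is $1$-Lipschitz. We claim that

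$$|\{\delta_0<\eta\}|\le Cn\eta,\qquad0<\eta\le1/n.\tag{S2}$$

Let $a_i$ be the zeros and poles of $r$, at most $2n$ with multiplicity. Remove the points within $2\eta$ of a breakpoint or of some $\operatorname{Re}a_i$. From the rest, remove those with $\eta|v'(x)|>\lambda$ or $\eta^2\sum_i|x-a_i|^{-2}>\lambda$. By Markov's inequality, the total measure removed is at most $Cn\eta$.

If $x$ remains, then on $(x-\eta,x+\eta)$ the function $v$ is constant or equals $\log r$. In the second case, use $|\log(1+s)-s|\le|s|^2$ for $|s|\le1/2$. For $|z-x|<\eta$ this gives

$$|\log r(z)|\le v(x)+\eta|v'(x)|+\eta^2\sum_i|x-a_i|^{-2}\le3\lambda.$$

This proves (S2).

**Step 2: smoothing.** Let $h=c\epsilon^4\kappa^{-5}/n$, and define

$$\tilde v(z)=\frac1{h\sqrt\pi}\int_{\mathbb R}v(t)e^{-(z-t)^2/h^2}dt,\qquad\tilde f=e^{\tilde v}.$$

Then $\tilde f$ is entire, $1\le\tilde f\le\kappa$ on $\mathbb R$, and $\int|\tilde v-v|\le2nh\lambda$. Any function $0\le\chi\le1$ satisfies $\|\chi\|_1\le C(\int_{-1}^1\chi\,dx)^{1/2}$. Since $|\tilde f-f_0|\le\kappa\min(1,|\tilde v-v|)$,

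$$\|\tilde f-f_0\|_2^2\le C\kappa^2(nh\lambda)^{1/2}\le\epsilon^2/4.$$

Let $\delta_1=\max(\delta_0,h)$. We claim that $|\tilde v(z)|\le4\lambda$ whenever $|z-x|\le\delta_1(x)/4$. If $|y|\le h$, this follows from $|\tilde v(z)|\le\lambda e^{y^2/h^2}$.

Otherwise $\delta_1(x)=\delta_0(x)$. In the integral, replace the segment $|t-\operatorname{Re}z|\le2|y|$ by the two segments joining its ends to $z$. The triangle so formed lies in $D(x,\delta_0(x))$. On the whole new path, $|\operatorname{Im}(z-t)|\le|\operatorname{Re}(z-t)|/2$. Hence $|\tilde v(z)|\le3\lambda(\sqrt5/2)(2/\sqrt3)\le4\lambda$.

By Cauchy's estimate, the local scale $\delta$ of $\tilde f$ satisfies $\delta\ge\delta_1/(640\lambda)$.

**Step 3: an admissible function.** Since $\delta_1(x)\le\delta_1(t)+\min(|x-t|,1/n)$,

$$\int_{-1}^1\frac{\delta_1(x)\,dx}{(x-t)^2+\delta(t)^2}\le\frac{\pi\delta_1(t)}{\delta(t)}+\log\Big(1+\frac1{n^2\delta(t)^2}\Big)+2\le CL.$$

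So $u=c\delta_1/L$ is admissible for $\tilde f$. By (S2),

$$\int_{-1}^1\frac{dx}{\delta_1}\le2n+\int_n^{1/h}\frac{Cn}s\,ds\le CnL.$$

Therefore $\int\tilde f/u\le C\kappa nL^2$. Lemma 1 with relative error $\epsilon/(2\kappa)$ gives $J\le C\kappa nL^3$ and $\|g-\tilde f\|_\infty\le\epsilon/2$. This proves (a).

For later use, the construction also gives

$$\tfrac12\le g\le2\kappa,\qquad|\zeta_j|\le2,\qquad\operatorname{dist}(\zeta_j,[-1,1])\ge n^{-1}(\epsilon/\kappa)^C.\tag{S3}$$

**Part (b).** Let $m=\lfloor n/2\rfloor$ and $w=\epsilon^{1/4}$. With $\mathsf T_m$ the Chebyshev polynomial, take

$$f=1+(\kappa-1)\frac{\mathsf T_m^2}{w^2+\mathsf T_m^2}\in\mathcal A(n,\kappa).$$

Every smallness requirement below follows from $\epsilon\le\kappa^{-C}$.

**Step 1: isolating one notch.** At least $cm$ zeros $x_k$ of $\mathsf T_m$ lie in $[-3/4,3/4]$. At each of them $m\le|\mathsf T_m'(x_k)|\le2m$, and $|\mathsf T_m|\le C$ on $D(x_k,1/(8m))$. Substitute $x=x_k+a_0s/m$, with $a_0$ a small absolute constant. The discs $|s|\le1$ belonging to different zeros are disjoint, and $|\mathsf T_m|\asymp|s|$ on each.

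Let $g\in\mathcal M_J$ satisfy $\|g-f\|_1\le\epsilon$. For at least half of these zeros,

$$\int_{-1}^1|g-f|\,ds\le C\epsilon.$$

Fix such a zero. In the variable $s$, the function $g$ still has the form (2.2), and we keep the notation $c_j,\zeta_j$.

For real $|s|\le w^2$ we have $f\le1+C\kappa w^2$, and the mean of $|g-f|$ there is at most $C\sqrt\epsilon$. So some $s_0\in[-w^2,w^2]$ has $g(s_0)\le1.1$. For complex $s$ with $\sqrt w\le|s|\le1$, the function $f$ is holomorphic and $|f-\kappa|\le\kappa/100$.

**Step 2: one scale.** Let $L=\frac12\log(1/\epsilon)$. Consider the radii $R=100^{-i}$ in $[2\sqrt w,1/100]$, whose number is $\asymp L$. The annuli

$$A_R=\{R/4<|\zeta-s_0|\le25R\}$$

are disjoint and lie in the unit disc. Let $N_R$ be the number of poles in $A_R$. Let $g_{\rm out}$ be $\tau^2$ plus the terms of $g$ whose poles lie outside $A_R$.

If $|s-s_0-R|\le R/4$ and $\zeta\notin A_R$, then both $|s-\zeta|$ and $|s-\bar\zeta|$ are at least $0.95|s_0-\zeta|$. Thus

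$$|g_{\rm out}(s)|\le g(s_0)/0.95^2\le1.25.$$

On this disc, $\phi=f-g_{\rm out}$ has modulus at most $5\kappa/3$. On its real diameter, $\phi\ge\kappa/3$. Since $R\ge\epsilon^{1/8}$, Lemma 2 applies to $g-g_{\rm out}$ with $\beta=\kappa/3$ and $\eta=R/4$. It gives

$$\sum_{\zeta_j\in A_R}\frac{c_j}{|s_0-\zeta_j|^2}\ge\frac1{625R^2}\sum_{\zeta_j\in A_R}c_j\ge c\kappa\min(1,L/N_R).$$

**Step 3: summing the scales.** The left sides add up to at most $g(s_0)\le1.1$. So for at least half of the radii, $\min(1,L/N_R)\le C/(\kappa L)<1$, and hence $N_R\ge c\kappa L^2$. The disc around this zero therefore contains at least $c\kappa L^3$ poles. There are at least $cm$ such disjoint discs, so $J\ge c\kappa nL^3$. ∎

### S4. Proof of Theorem 2

**The process.** Take $g$ from Theorem 1(a) with $r=f$. Write $g=g_0+\dots+g_J$, where $g_0=\tau^2$ and the other terms are the source spectra. Let $Z$ be the result of filtering $Y$ with transfer function $\sqrt{g/f}$. Then $Z$ has spectrum $g$, and

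$$E(Y_t-Z_t)^2=\|\sqrt f-\sqrt g\|_2^2\le\epsilon^2.$$

Let $W^{(0)},\dots,W^{(J)}$ be Gaussian processes with spectra $g_0,\dots,g_J$, independent of each other and of $Y$. Let $\mathcal F_j$ be the filter with transfer function $g_j/g$, and put

$$S^{(j)}=W^{(j)}+\mathcal F_j\Big(Z-\sum_kW^{(k)}\Big).$$

These processes sum to $Z$. The cross-spectrum of $S^{(j)}$ and $S^{(k)}$ is

$$1_{\{j=k\}}g_j-2g_jg_k/g+2g_jg_k/g=1_{\{j=k\}}g_j.$$

So $S^{(0)}$ is white noise, and the others are AR(2) processes, all mutually uncorrelated. If $Y$ is Gaussian, they are jointly Gaussian and hence independent.

Conversely, let $Z$ be any such approximation, with spectrum $g$. The cross-spectrum of $Y$ and $Z$ has modulus at most $\sqrt{fg}$, so $\|\sqrt f-\sqrt g\|_2\le\epsilon$. Then $\|f-g\|_1\le\epsilon(2\sqrt\kappa+\epsilon)\le\sqrt\epsilon$, and Theorem 1(b) gives the lower bound.

**The sample, upper bound.** Let $\Delta=\Sigma_g-\Sigma_f$. By Parseval's identity, its Frobenius norm satisfies $\|\Delta\|_F^2\le T\|g-f\|_2^2$. If $f\ge1$ and $g\ge1/4$, bounding the Kullback–Leibler divergence by its symmetrization gives

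$$\mathrm{KL}(P_f,P_g)\le\tfrac12\operatorname{tr}(\Sigma_g^{-1}\Delta\Sigma_f^{-1}\Delta)\le2T\|g-f\|_2^2.\tag{S4}$$

Apply Theorem 1(a) with $\epsilon=1/T$, and then Pinsker's inequality.

**The sample, lower bound.** Take $f$ from Theorem 1(b) with $\epsilon=T^{-1/4}$. Suppose $g\in\mathcal M_J$ has total variation distance at most $1/2$. We may assume $J\le\kappa n\log^3T$.

Then $\int\sqrt{p_fp_g}\ge1/2$. By (3.1), all $\lambda_i$ lie in $[1/64,64]$, and $\sum(\lambda_i-1)^2\le C$. Consequently $\Sigma_g\preceq64\kappa I$ and $\|\Delta\|_F\le C\kappa$.

Regard spectra as functions of $\omega$ on the circle, and let $\Phi_T$ be the Fejér kernel. Each value of $\Phi_T*g$ is a Rayleigh quotient of $\Sigma_g$, so it is at most $64\kappa$. Hence $f+g$ has integral at most $C\kappa/T$ over each arc of length $1/T$. Also,

$$\|\Phi_T*(g-f)\|_2\le\|\Delta\|_F/\sqrt T.$$

Since $g-f$ is rational in $x$, its sign $\sigma$ has at most $4J+2n$ jumps on the circle. At distance $d$ from the nearest jump, $|\sigma-\Phi_T*\sigma|\le C\min\{1,1/(Td)\}$. Summing over arcs,

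$$\|g-f\|_1=\langle\Phi_T*(g-f),\sigma\rangle+\langle g-f,\sigma-\Phi_T*\sigma\rangle\le\frac{C\kappa}{\sqrt T}+\frac{C\kappa(J+n)\log T}T .$$

This is at most $T^{-1/4}$ when $T\ge(\kappa n)^C$. Theorem 1(b) now gives $J\ge c\kappa n\log^3T$. ∎

### S5. Proof of Theorem 3

**Upper bound.** Averaging an admissible $u$ with a small admissible constant makes it bounded below, and at most doubles $\int f/u$. Apply Lemma 1.

**Lower bound.** Let $g\in\mathcal M_J$ satisfy $\|g/f-1\|_1\le\epsilon$, and put $L=\frac12\log(1/\epsilon)$. We build an admissible function from $g$.

Partition $[-1,1]$ into the maximal dyadic intervals $I$ on which $\delta\ge4|I|$. By maximality and the Lipschitz property, $\delta\le10|I|$ on $I$. There are at most $10K$ intervals, with at most $C\ell$ different lengths. Let $x_I$ be the midpoint of $I$.

Call a pole $\zeta$ *near* $I$ if $|\zeta-x_I|\le|I|$, and let $N_I$ count such poles. Two intervals near the same pole have comparable lengths, by the Lipschitz property. So each pole is near at most $C$ intervals. Let $g_I$ be $\tau^2$ plus the terms of $g$ whose poles are not near $I$. Then $|g_I|\le4g_I(x_I)$ on the disc with diameter $I$.

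Call $I$ *active* if $g_I(x_I)\le f(x_I)/8$, and *passive* otherwise. Put $\nu_I=1+N_I/L$ for active intervals and $\nu_I=\ell$ for passive ones. If $I$ is active, Lemma 2 applies to $g-g_I$ with $\phi=f-g_I$ and $\beta=0.4f(x_I)$. Its accuracy hypothesis holds because $\sqrt\epsilon\le c|I|$. We obtain

$$\sum_{\zeta_j\text{ near }I}c_j\ge cf(x_I)|I|^2/\nu_I.\tag{S5}$$

Define $u=f(x_I)|I|/\nu_I$ on $I$. Then

$$\int f/u\le C\sum_I\nu_I\le C(J/L+K\ell).$$

It remains to show that $u/C$ is admissible. Fix $t$, and let $d_I=|x_I-t|+\delta(t)$, so that $d_I\ge4|I|$. The integral in (4.1) is at most

$$C\sum_I\frac{f(x_I)|I|^2}{\nu_Id_I^2}.\tag{S6}$$

Since $\pi\epsilon<\min\delta$, some $t'\in[-1,1]$ with $|t'-t|<\delta(t)$ has $g(t')\le3f(t)$. A pole near $I$ satisfies $|\zeta-t'|\le2d_I$. By (S5), the active intervals contribute at most $Cg(t')$ to (S6).

For a passive interval, use $f(x_I)\le8g_I(x_I)$. A pole not near $I$ satisfies $|\zeta-t'|\le|\zeta-x_I|+d_I$, and so

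$$\frac{|I|^2}{|\zeta-x_I|^2d_I^2}\le\frac2{|\zeta-t'|^2}\Big(\frac{|I|^2}{|\zeta-x_I|^2}+\frac{|I|^2}{d_I^2}\Big).$$

Summed over intervals of one length that are not near $\zeta$, each term in parentheses totals at most $C$. Over all lengths, each totals at most $C\ell$. The bound $\sum_I|I|^2/d_I^2\le C\ell$ also handles the term $\tau^2$. Since $\nu_I=\ell$, the passive intervals contribute at most $Cg(t')$.

Thus (S6) is at most $Cf(t)$. Hence $\Lambda(f)\le C(J/L+K\ell)$, which is the lower bound.

**The remaining estimates.** By the definition of $\Gamma$, the function $u=f\delta/(\Gamma K)$ is admissible. This gives $\Lambda\le\Gamma K^2$.

Conversely, let $u$ be admissible, and put $I=[-1,1]\cap D(x,\delta(x))$. Since $\delta(x)\le\delta(t)+|x-t|$, condition (4.1) gives $\int_Iu\le Cf(t)\{(x-t)^2+\delta(t)^2\}$. By the Cauchy–Schwarz inequality, $\int_If/u\ge0.9f(x)\delta(x)^2/\int_Iu$. So $\Lambda\ge c\Gamma$.

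Finally, if $f$ is rational with zeros and poles $a_i$, then $1/\delta(t)\le1+40\sum_i|t-a_i|^{-1}$. The bounds on $K$ and $\ell$ follow. ∎

### S6. Proof of Theorem 4

Let $\mathcal V=\mathbb R^p$ for the first assertion and $\mathcal V=(0,\infty)^p$ for the second. In either case, $\mathcal K$ lies in the interior of the convex cone generated by $\{vv':v\in\mathcal V\}$. By compactness, it lies in the interior of the cone generated by finitely many matrices $v_iv_i'$.

The linear map $E\alpha=\sum_i\alpha_iv_iv_i'$ is onto the symmetric matrices. Fix a linear right inverse $E^+$. Each $X_0\in\mathcal K$ equals $E\alpha^0$ for some $\alpha^0$ with positive entries, and $\alpha^0+E^+(X-X_0)$ stays positive for $X$ near $X_0$. A partition of unity gives a continuous positive right inverse of $E$ on $\mathcal K$.

Approximate it uniformly by a polynomial map $\tilde\alpha$, and put

$$\alpha(X)=\tilde\alpha(X)+E^+\{X-E\tilde\alpha(X)\}.$$

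If the approximation is close enough, the polynomial map $\alpha$ is positive on $\mathcal K$. It satisfies $E\alpha(X)=X$.

Thus $F=\sum_i\alpha_i(F)v_iv_i'$. Each $\alpha_i(F(x))$ is a scalar ARMA spectrum of order at most $C_{\mathcal K}n$, lying between positive constants that depend only on $\mathcal K$. After rescaling, apply Theorem 1(a) to each of them with accuracy $\epsilon/C_{\mathcal K}$. Replace each constant term by one further source, using $|\zeta|^2/|x-\zeta|^2\to1$ uniformly as $\zeta\to\infty$. Let $M$ list each $v_i$ as many times as this bound requires. It does not depend on $F$.

For optimality, take $F=fI_p$ with $f$ from Theorem 1(b) and $\kappa=2$. The first diagonal entry of (2.3) belongs to $\mathcal M_q$. ∎

### S7. Proof of Theorem 5

We have $|\mathcal G_J|\le(3T^{2b})^{3J+1}$, so $\sum_J|\mathcal G_J|e^{-\mathrm{pen}(J)}\le1$. Hence the variable

$$\Xi=\sum_J\sum_{g\in\mathcal G_J}e^{-\mathrm{pen}(J)+D_T(f,g)/2}\sqrt{p_g(\mathbf y)/p_f(\mathbf y)}$$

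has mean at most $1$. Keep only the term belonging to $\hat g$, and use its minimizing property. For any $g\in\mathcal G_J$,

$$D_T(f,\hat g)\le2\log\Xi+\log\frac{p_f(\mathbf y)}{p_g(\mathbf y)}+2\,\mathrm{pen}(J).$$

By Jensen's inequality,

$$E\,D_T(f,\hat g)\le\mathrm{KL}(P_f,P_g)+2\,\mathrm{pen}(J).$$

Given $n\le T$ and $r\in\mathcal R_n$, apply Theorem 1(a) with $\epsilon=1/T$. By (S3), $J$ and all parameters are at most $T^C$ in modulus, and the poles are at distance at least $T^{-C}$ from $[-1,1]$. For a large absolute $b$, rounding every parameter strictly upward to the grid changes the spectrum uniformly by at most $1/(2T)$.

The resulting $g\in\mathcal G_J$ has $g\ge1/4$ and $\|g-f\|_2\le\|r-f\|_2+2/T$. Now use (S4) and $\mathrm{pen}(J)\le C\kappa n\log^4T$. ∎
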